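\documentclass[a4paper,10pt,notitlepage]{article}
\usepackage{amssymb,amsmath}
\usepackage[amsmath,thmmarks]{ntheorem}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}

\theorembodyfont{\normalfont}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{nonumberplain}
\theoremsymbol{\ensuremath{\square}}
\newtheorem{proof}{Proof}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}

\title{The number of colours needed for inference\\ in a percolation model with colouring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Beck and M\'elyk\'uti, each of $n_c$ colours is seeded independently at the vertices of a lattice and spreads through the open components of bond percolation. Only the final colouring is observed. We ask how much can be inferred when both the seeding probabilities and the estimator are chosen optimally. The setting is a square box of $n$ vertices in the square or triangular lattice, with a fixed edge probability $\mu\in\,]0,1[$.

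Recovery of all components has a sharp threshold in $n_c$. It lies at $\kappa^{-1}\log n\log\log n$ throughout the subcritical phase and at twice this value throughout the supercritical phase, where $\kappa\approx1.717$ is an explicit integral. At the critical point it has order $(\log n)^2$, and we express it through the one-arm probability. For a large but fixed $n_c$, we find the decay rate of the least error in deciding whether two neighbours are connected, with a sharp constant away from the critical point. In the subcritical phase, we show that the least Fisher information about $\mu$ that is lost per vertex, relative to observing the components, is $\exp(-(\kappa+o(1))n_c/\log n_c)$.
\end{abstract}

\section{Bond percolation with many colours}\label{s:intro}

Let $L$ be the square or the triangular lattice. We draw both on $\mathbb Z^2$, the latter by adding the edges from $i$ to $i+(1,1)$. Distances and diameters are measured in the maximum norm. Let $I=\{1,\dots,N\}^2$ and $n_I=N^2$, and let $I_2$ be the set of adjacent pairs in~$I$. Each edge is open independently with a fixed probability $\mu\in\,]0,1[$, and $p_c$ denotes the critical probability. The open edges within $I$ define a partition $\Pi$ of $I$ into \emph{components}. The component of $i$ is $\cC(i)$.

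A \emph{design} is a vector $(\lambda^1,\dots,\lambda^{n_c})\in[0,1]^{n_c}$, chosen in advance. Vertex $i$ receives a seed of colour $\ell$, written $X_i^\ell=1$, with probability $\lambda^\ell$, independently of everything else. We set $Y_i^\ell=\max_{j\in\cC(i)}X_j^\ell$ and call $Y_i=(Y_i^\ell)_{\ell\le n_c}$ the \emph{colour vector} of~$i$. The data is $Y=(Y_i)_{i\in I}$. A \emph{patch} is a maximal connected set of vertices with a common colour vector, which may be the zero vector. Every patch is a union of components.

Beck and M\'elyk\'uti~\cite{BM} introduced this model for cross-contamination between the wells of a digital PCR chip. For $\mu<p_c$, and assuming identifiability, they estimate the parameters consistently. They also point out what the readout leaves undecided: two neighbours of the same colour may have been connected, or they may have been seeded separately.

Our goal is to find the limits of inference in this model, over all designs and all estimators. The colours depend on the edges only through $\Pi$, so recovering $\Pi$ is the most that any method can learn about the edges. We determine how many colours this takes and how much is lost with a fixed number of colours. The results are stated in Section~\ref{s:results}. Their proofs have four ingredients.

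First, a colour with seeding probability $\lambda$ separates two components of similar size well only if that size is of order $1/\lambda$. We bound the range of sizes that occur (Section~\ref{s:sizes}) and cover it by a geometric dilution series (Section~\ref{s:dilution}).

Second, no design does better. Integrated over the logarithm of the size, the separating power of a colour does not depend on $\lambda\in\,]0,1[$. With too few colours, some size is poorly served, and components of this size can exchange vertices without changing the data (Section~\ref{s:lower}).

Third, this argument needs many adjacent pairs of components of any prescribed size. We construct them in Section~\ref{s:pairs}. At $p_c$ we build on a method of van den Berg and Conijn~\cite{vdBC}.

Fourth, the information lost about $\mu$ is a conditional variance, to which the same estimates apply (Section~\ref{s:fisher}). Earlier work and open problems are discussed in Section~\ref{s:disc}.

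\section{Limits of inference}\label{s:results}

Define
\[
\varphi(x):=-\log\big(\e^{-2x}+(1-\e^{-x})^2\big),\qquad \kappa:=\int_0^\infty\varphi(x)\frac{\dd x}{x}\approx1.717 .
\]
We only need that $0<\kappa<2$. Indeed, $\varphi(x)=-\log(1-u)\le 2u\log2$ for $u=2(\e^{-x}-\e^{-2x})\le1/2$, so $\kappa\le4(\log2)^2$.

A vertex has an \emph{$r$-arm} if an open path of $L$ joins it to a vertex at distance~$r$. Let $\pi(r)$ be the probability of this at $\mu=p_c$, and let $s(r):=r^2\pi(r)$. Put
\[
n^*:=\frac1\kappa\times\begin{cases}
\log n_I\,\log\log n_I&\text{if }\mu<p_c,\\[2pt]
2\sum_{r=1}^N r^{-1}\log s(r)&\text{if }\mu=p_c,\\[2pt]
2\log n_I\,\log\log n_I&\text{if }\mu>p_c.
\end{cases}
\]
The main result is that $n^*$ is a sharp threshold.

\begin{thm}\label{th:main}
Fix $\mu\in\,]0,1[$ and $\delta\in\,]0,1[$, and let $N\to\infty$.
\begin{enumerate}
\item[(a)] If $n_c\le(1-\delta)n^*$, then $\P(\hat\Pi=\Pi)\to0$, uniformly over all designs and all estimators $\hat\Pi$. This holds even if $\hat\Pi$ may use $\mu$, the design and the seeding $X$ in addition to~$Y$.
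\item[(b)] There are designs with $n_c\le(1+\delta)n^*$ for which the patches coincide with the components with probability tending to~$1$.
\end{enumerate}
\end{thm}

Within each of the two phases, the threshold depends neither on $\mu$ nor on the lattice. At $p_c$, Theorem~\ref{th:crit} below gives
\[
\tfrac38-o(1)\le\kappa n^*/(\log n_I)^2\le\tfrac12+o(1).
\]
If $\pi(r)=r^{-5/48+o(1)}$, as proved in~\cite{LSW} for site percolation on the triangular lattice, then this ratio tends to $91/192$. Our proofs do not use this exponent.

The next two theorems concern the regime of~\cite{BM}, where $n_c$ stays fixed as $N\to\infty$. Let $\mathrm{err}_N(n_c)$ be the expected proportion of pairs $(i,j)\in I_2$ for which the question whether $\cC(i)=\cC(j)$ is answered wrongly, with the infimum taken over all designs and all rules based on~$Y$. A statement made `as $N\to\infty$ and then $n_c\to\infty$' applies to both the lower and the upper limit in~$N$.

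\begin{thm}\label{th:local}
Fix $\mu\in\,]0,1[$. As $N\to\infty$ and then $n_c\to\infty$,
\[
-\log\mathrm{err}_N(n_c)=\begin{cases}
(\kappa+o(1))\,n_c/\log n_c&\text{if }\mu<p_c,\\
\Theta(\sqrt{n_c})&\text{if }\mu=p_c,\\
(\kappa/2+o(1))\,n_c/\log n_c&\text{if }\mu>p_c.
\end{cases}
\]
\end{thm}

Let $\cJ_Y$ and $\cJ_\Pi$ be the Fisher information about $\mu$ in $Y$ and in $\Pi$, with the design known. Then $\cJ_Y\le\cJ_\Pi$. The following theorem says how closely the Cram\'er--Rao bound for the contamination rate can be brought to its limit $1/\cJ_\Pi$ by adding colours.

\begin{thm}\label{th:fisher}
Fix $\mu\in\,]0,p_c[$. As $N\to\infty$ and then $n_c\to\infty$,
\[
\inf_{\text{designs}}\frac{\cJ_\Pi-\cJ_Y}{n_I}=\exp\left(-(\kappa+o(1))\frac{n_c}{\log n_c}\right).
\]
\end{thm}

The freedom to give each colour its own seeding probability is essential.

\begin{prop}\label{p:equal}
Fix $\mu\in\,]0,1[$ and allow only designs with $\lambda^1=\dots=\lambda^{n_c}$. The least $n_c$ for which $\Pi$ can be recovered from $Y$ with probability at least $1/2$ has order $(\log n_I)^2/\log\log n_I$ if $\mu<p_c$, and order $(\log n_I)^3/\log\log n_I$ if $\mu>p_c$. At $p_c$, it is $s(N)N^{o(1)}\ge n_I^{3/4-o(1)}$.
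\end{prop}

From now on, $\eps\in\,]0,1/2[$ is fixed. It is sent to zero at the end of each proof. The positive constants $c$ and $C$ may change from line to line. They may depend on $\mu$ and $\eps$, but not on $N$ or on the design.

\section{Upper bounds on component sizes}\label{s:sizes}

We begin with the standard results that we use besides the FKG inequality~\cite[Chapter~2]{Grimmett}. A dual edge is called open if it crosses a closed edge. Write $\Lambda_r=[-r,r]^2\cap\mathbb Z^2$.

\begin{thm}[Exponential decay {\cite[Chapters~6 and~11]{Grimmett}}]\label{th:exp}
If $\mu<p_c$, the component of a given vertex in $L$ has at least $a$ vertices with probability at most $C\e^{-ca}$. If $\mu>p_c$, the same holds in the dual lattice.
\end{thm}

\begin{thm}[Critical estimates]\label{th:crit}
Let $\mu=p_c$.
\begin{enumerate}
\item[(i)] For each bound on the aspect ratio, large rectangles are crossed lengthwise by an open path with probability bounded away from zero. The same holds for open dual paths.
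\item[(ii)] For some $\beta>0$ and all $1\le r\le r'$, we have $c(r'/r)^\beta\le\pi(r)/\pi(r')\le C(r'/r)^{1/2}$.
\item[(iii)] The number of vertices of $\Lambda_r$ that have an $r$-arm has second moment at most $Cs(r)^2$.
\end{enumerate}
\end{thm}

Part~(i) is the Russo--Seymour--Welsh (RSW) theorem; see~\cite{GM} for both lattices. For~(ii), see~\cite{vdBK} and \cite[Theorem~2]{vdBC}. Part~(iii) follows from \cite[Lemma~6.1]{BCKS} by covering $\Lambda_r$ with translates of $\Lambda_{\lfloor r/3\rfloor}$. These sources treat the square lattice, but (ii) and~(iii) are standard consequences of~(i) and the FKG and BK inequalities, and they hold on both lattices.

For $a\ge1$, let $R(a):=\min\{r\ge1: s(r)\ge a\}$. This function is nondecreasing. By~(ii), $c(r'/r)^{3/2}\le s(r')/s(r)\le(r'/r)^2$ for $r\le r'$. Hence, for $a\ge1$ and large~$r$,
\begin{equation}\label{e:R}
a\le s(R(a))\le4a,\qquad \sqrt a\le R(a)\le Ca^{2/3},\qquad cr\le R(s(r))\le r .
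\end{equation}
Also, $\max_{r\le t}s(r)$ is within a constant factor of $s(\lfloor t\rfloor)$. Fubini's theorem therefore gives, with the critical value of~$n^*$,
\begin{equation}\label{e:fubini}
\int_1^\infty\log^+\!\frac{n_I}{R(a)^2}\,\frac{\dd a}a=2\int_1^N\log^+\!\Big(\max_{r\le t}s(r)\Big)\frac{\dd t}t=\kappa n^*+\mathcal O(\log n_I).
\end{equation}

Let $\cN(a)$ be the number of components of $I$ with at least $a$ vertices.

\begin{lem}\label{l:sizes}
With $C$ sufficiently large, let $a_N$ be $C\log n_I$ if $\mu<p_c$, $s(\lceil N\log N\rceil)$ if $\mu=p_c$, and $C(\log n_I)^2$ if $\mu>p_c$. Then $\P(\cN(a_N)\ge2)\to0$. At $p_c$, moreover, for all $a\ge1$,
\begin{equation}\label{e:count}
\P(|\cC(i)|\ge a)\le C\pi(R(a))\le Ca^{-\beta/2},\qquad \E\,\cN(a)\le Cn_I/R(a)^2 .
\end{equation}
\end{lem}

\begin{proof}
For $\mu<p_c$, use Theorem~\ref{th:exp} and a union bound.

For $\mu>p_c$, let $m=\lceil C\log N\rceil$. By duality and Theorem~\ref{th:exp}, with probability tending to~$1$, every strip of $m+1$ consecutive rows or columns of $I$ has a lengthwise open crossing. These crossings all lie in one component. A component of diameter at least $m$ crosses some strip the short way, so it meets one of them. Every other component thus has at most $m^2$ vertices.

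For $\mu=p_c$, let $R=R(a)$. If two vertices at distance $d\le R$ are connected, they have $\lfloor d/3\rfloor$-arms in disjoint boxes. This has probability at most $C\pi(R)^2R/d$. By Markov's inequality and~\eqref{e:R},
\[
\P(|\cC(i)|\ge a)\le\pi(R)+CR^2\pi(R)^2/a\le C\pi(R).
\]
Hence $\E\,\cN(a)\le Cn_I\pi(R)/a\le Cn_I/R^2$. In particular, $\E\,\cN(a_N)\le C(\log N)^{-2}$.
\end{proof}

\section{Dilution series}\label{s:dilution}

Put $h_\ell:=-\log(1-\lambda^\ell)$. Given $\Pi$, the components are coloured independently, and one of size $a$ lacks colour $\ell$ with probability $\e^{-ah_\ell}$. Two components of sizes $a$ and $a'$ have the same colour vector with probability
\[
g(a,a'):=\prod_{\ell=1}^{n_c}\Big(\e^{-(a+a')h_\ell}+(1-\e^{-ah_\ell})(1-\e^{-a'h_\ell})\Big).
\]
We have $-\log g(a,a)=\sum_\ell\varphi(ah_\ell)$. The Cauchy--Schwarz inequality gives $g(a,a')^2\le g(a,a)g(a',a')$.

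A \emph{dilution series} is a design with $r_k$ colours at \emph{level} $k\in\mathbb Z$, whose values of $h$ are $\e^{-k-m/r_k}$ for $m=0,\dots,r_k-1$.

\begin{lem}\label{l:dil}
There are integers $D\ge4$ and $r^*$, depending only on $\eps$, with the following property. Suppose that $j\in\mathbb Z$, $\e^j\le a<\e^{j+1}$, $a'\ge a$, and $r_k\ge r\ge r^*$ whenever $|k-j|\le D$. Then $g(a,a')\le\e^{-(\kappa-\eps)r}$.
\end{lem}

\begin{proof}
Let $a'\ge\e^7a$. At level $j+4$ we have $ah\le\e^{-3}$ and $a'h\ge\e^2$. Each colour at this level contributes a factor of at most $\e^{-a'h}+ah<\e^{-2}$, which suffices because $\kappa<2$.

Let $a'<\e^7a$. By the Cauchy--Schwarz bound, it is enough to treat $g(x,x)$ for $j\le\log x\le j+8$. The function $f(t)=\varphi(\e^t)$ is nonnegative and uniformly continuous, with integral~$\kappa$. The contribution of level $k$ to $-\log g(x,x)$ is $r_k$ times a Riemann sum of mesh $1/r_k$ for the integral of $f$ over $[\log x-k-1,\log x-k]$. For $|k-j|\le D$, these intervals cover $[7-D,D]$. Choose first $D$ and then $r^*$ large.
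\end{proof}

\begin{proof}[Theorem~\ref{th:main}(b)]
Let $J=\lfloor\log a_N\rfloor=\mathcal O(\log n_I)$. For $j\ge0$, put $t_j=\log n_I$ if $\mu\neq p_c$, and $t_j=\log^+(n_I/R(\e^j)^2)$ if $\mu=p_c$. Put $t_j=t_0$ for $j<0$. This sequence is nonincreasing, and $\E\,\cN(\e^j)\le C\e^{t_j}$ for $j\ge0$. Take the dilution series with
\[
r_k=\left\lceil\frac{t_{k-D}+2\log\log n_I}{\kappa-\eps}\right\rceil\qquad(-D\le k\le J+D).
\]
The adjacency graph of the components is planar. So there are at most $3\cN(\e^j)$ adjacent pairs of components whose smaller member has size in $[\e^j,\e^{j+1}[$. By Lemmas \ref{l:sizes} and~\ref{l:dil}, the probability that some two adjacent components have the same colour vector is at most
\[
\P(\cN(a_N)\ge2)+\sum_{j=0}^J3\,\E\,\cN(\e^j)\,\e^{-t_j}(\log n_I)^{-2}\longrightarrow0 .
\]
The number of colours is
\[
\frac1{\kappa-\eps}\sum_{j=0}^Jt_j+\mathcal O(\log n_I+J\log\log n_I)=\frac{\kappa+o(1)}{\kappa-\eps}\,n^*,
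\]
where we used~\eqref{e:fubini} in the critical case.
\end{proof}

\begin{proof}[Theorem~\ref{th:local}, upper bound on the error]
Let $T$ be large. Let $a^*$ be $CT$ if $\mu<p_c$, $\e^{CT}$ if $\mu=p_c$, and $CT^2$ if $\mu>p_c$. Take $r_k=\lceil T/(\kappa-\eps)\rceil$ for $-D\le k\le\log a^*+D$. Then
\begin{equation}\label{e:flat}
g(a,a')\le\e^{-T}\ \text{ if }1\le\min\{a,a'\}\le a^*,\qquad \sum_kr_k=(1+o(1))\frac{T\log a^*}{\kappa-\eps}.
\end{equation}
Declare neighbours $i,j$ connected if and only if $Y_i=Y_j$. The error probability is at most $\e^{-T}$ plus the probability that $\cC(i)$ and $\cC(j)$ are distinct and both larger than~$a^*$. For $\mu\le p_c$ and large $C$, the latter is at most $\e^{-T}$ by Theorem~\ref{th:exp} or~\eqref{e:count}.

For $\mu>p_c$, discard the $o(n_I)$ pairs within distance $a_N+1$ of $L\setminus I$, and the event $\cN(a_N)\ge2$. One of the two components is then a finite component of the percolation on all of~$L$. It is surrounded by an open dual circuit of length at least $\sqrt{a^*}$. Such a circuit around $i$ or $j$ exists with probability at most $C\e^{-c\sqrt{a^*}}\le\e^{-T}$.

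In all cases, the upper limit in $N$ of the error proportion is at most $2\e^{-T}$. Given $n_c$, take the largest integer $T$ with $\sum_k r_k\le n_c$, and give any unused colours seeding probability zero.
\end{proof}

\section{Lower bound for an arbitrary design}\label{s:lower}

Two adjacent components with the same colour vector do not by themselves prevent recovery, since an estimator might infer how to split their patch. We need configurations in which it provably cannot.

A \emph{leaf} is a vertex with exactly one open edge. An \emph{$a$-pair} consists of distinct components $A$ and $B$ with sizes in $[a,(1+\eps)a]$, such that a leaf of $B$ is adjacent to a vertex of~$A$. A square \emph{contains} the pair if it contains $A$, $B$ and all their neighbours in~$L$. This event depends only on the edges within the square. We prove the next proposition in Section~\ref{s:pairs}.

\begin{prop}\label{p:pairs}
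There is an $a_0\ge2/\eps$ such that for every real $a\ge a_0$ there is an integer $b$ for which a $b\times b$ square contains an $a$-pair with probability at least $b^2\rho(a)$, where
\[
\rho(a):=\begin{cases}\e^{-Ca}&\text{if }\mu<p_c,\\ cR(a)^{-2}&\text{if }\mu=p_c,\\ \e^{-C\sqrt a}&\text{if }\mu>p_c.\end{cases}
\]
\end{prop}

Define
\[
\varphi_\eps(x):=-\log\Big(\e^{-2(1+\eps)x}+\big(1-\e^{-(1-\eps)x}\big)^2\Big),\qquad F(a):=\sum_{\ell=1}^{n_c}\varphi_\eps(ah_\ell).
\]
We have $0\le\varphi_\eps(x)\le C\min\{x,\e^{-x/2}\}$ with an absolute constant~$C$. By dominated convergence, $\kappa_\eps:=\int_0^\infty\varphi_\eps(x)\,\dd x/x$ tends to $\kappa$ as $\eps\to0$. The measure $\dd a/a$ is scale invariant, and colours with $\lambda^\ell\in\{0,1\}$ contribute nothing to~$F$. So every design satisfies
\begin{equation}\label{e:budget}
\int_0^\infty F(a)\frac{\dd a}a\le\kappa_\eps n_c .
\end{equation}

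\begin{prop}\label{p:amb}
Let $a\ge a_0$ and $n_I\rho(a)\ge1$. For every design and every estimator $\hat\Pi$ based on $(X,Y)$,
\[
\P(\hat\Pi=\Pi)\le\exp\big(-cn_I\rho(a)\e^{-F(a)}\big).
\]
Every rule based on $(X,Y)$ misjudges the connectedness of at least $cn_I\rho(a)\e^{-F(a)}$ pairs of $I_2$ in expectation.
\end{prop}

\begin{proof}
Let $m=\lceil2/\eps\rceil$, and let $U$ be a coset of $m\mathbb Z^2$, to be chosen later. No two of its vertices are adjacent. Let $U_1$ be the set of leaves in $U\cap I$. Call the open components of $I\setminus U_1$ \emph{cores}. Different cores lie in different members of~$\Pi$. The open edge of each $y\in U_1$ attaches it to a neighbour $\tau(y)$ in some core. Given $X$, $U_1$ and the states of all edges not incident with $U_1$, all choices of the neighbours $(\tau(y))_{y\in U_1}$ are equally likely.

Call a core \emph{self-coloured} if it contains a seed of every colour that it displays. In addition to the above, reveal $Y$, the set of those $y\in U_1$ that are attached to cores which are not self-coloured, and $\tau(y)$ for these~$y$. Let $\mathcal G$ be the resulting $\sigma$-algebra.

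For each remaining $y\in U_1$, call a neighbour \emph{admissible} if it lies in a self-coloured core with colour vector~$Y_y$. The true $\tau(y)$ is admissible. Conversely, any choice of admissible neighbours produces the same revealed data: a self-coloured core loses no colour when a leaf is detached, and it gains none from a leaf with the same colour vector. Given $\mathcal G$, the remaining $\tau(y)$ are therefore independent and uniform on the admissible neighbours.

Call such a $y$ \emph{ambiguous} if its admissible neighbours lie in at least two cores. Let $H$ be the number of ambiguous leaves. Degrees are at most~$6$, so an ambiguous leaf joins each of its possible cores with conditional probability in $[1/6,5/6]$. Consequently,
\begin{equation}\label{e:H}
\P(\hat\Pi=\Pi)\le\E\big[(5/6)^H\big],\qquad \E[\text{number of misjudged pairs}]\ge\E H/6 .
\end{equation}

It remains to find ambiguous leaves. Take $b$ from Proposition~\ref{p:pairs}. Since $b^2\rho(a)\le1\le n_I\rho(a)$, we have $b\le N$. So $I$ contains at least $n_I/(4b^2)$ disjoint $b\times b$ squares. In each square $Q$ that contains an $a$-pair, select one pair $(A,B)$ and its leaf $y$ by a fixed rule that uses only the edges within~$Q$. Let $\mathcal E_Q$ be the event that $Q$ contains an $a$-pair, $y\in U$, and every colour has either no seed in $A\cup B$ or a seed in each of $A\setminus U$ and $B\setminus U$. These events are independent. On $\mathcal E_Q$, the sets $A\setminus U_1$ and $B\setminus U_1$ are self-coloured cores with the same colour vector. Both are adjacent to $y$, so $y$ is ambiguous.

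A connected set $A$ with $|A|\ge a$ has $|A\cap U|\le\eps|A|$. This is clear if $|A\cap U|\le1$. Otherwise, each point of $A\cap U$ has at least $m/2$ vertices of $A$ at distance less than $m/2$ from it, and these sets of vertices are disjoint. Thus $A\setminus U$ and $B\setminus U$ have at least $(1-\eps)a$ vertices each. Given the edges, the condition on the seeds therefore holds with probability at least $\e^{-F(a)}$. Summing over the $m^2$ cosets, we find one for which
\[
\sum_Q\P(\mathcal E_Q)\ge\frac{n_I\rho(a)\e^{-F(a)}}{4m^2}.
\]
Both claims now follow from~\eqref{e:H}, since $\E[(5/6)^H]\le\prod_Q(1-\P(\mathcal E_Q)/6)$.
\end{proof}

Let $\Psi(T):=\int_{a_0}^\infty(T+\log\rho(a))^+\,\dd a/a$. Direct integration, with~\eqref{e:R} in the critical case, gives
\begin{equation}\label{e:Psi}
\Psi(T)\ge\begin{cases}T\log T-CT&\text{if }\mu<p_c,\\ \frac38T^2-CT&\text{if }\mu=p_c,\\ 2T\log T-CT&\text{if }\mu>p_c\end{cases}
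\end{equation}
for large~$T$.

\begin{proof}[Theorem~\ref{th:main}(a)]
Suppose that $\P(\hat\Pi=\Pi)\ge q$ for a fixed $q>0$. By Proposition~\ref{p:amb}, there is a constant $C_q\ge0$ such that
\begin{equation}\label{e:need}
F(a)\ge\log(n_I\rho(a))-C_q\qquad\text{for all }a\ge a_0 .
\end{equation}
(For $n_I\rho(a)<1$ this holds because $F\ge0$.) Then~\eqref{e:budget} gives $\kappa_\eps n_c\ge\Psi(\log n_I-C_q)$. The right-hand side is at least $\kappa n^*-\mathcal O(\log n_I)$, by~\eqref{e:Psi} if $\mu\ne p_c$ and by~\eqref{e:fubini} if $\mu=p_c$. For small $\eps$ and large $N$, this contradicts $n_c\le(1-\delta)n^*$.
\end{proof}

\begin{proof}[Theorem~\ref{th:local}, lower bound on the error]
Suppose that $n_I\ge\e^T$ and that some design and rule have error proportion at most $\e^{-T}$. Proposition~\ref{p:amb} gives $F(a)\ge T+\log\rho(a)-C$ for every $a\ge a_0$ with $\rho(a)\ge\e^{-T}$. For the other $a\ge a_0$, this inequality is trivial. So $\kappa_\eps n_c\ge\Psi(T-C)$, and we solve for $T$ using~\eqref{e:Psi}.
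\end{proof}

\begin{proof}[Proposition~\ref{p:equal}]
For the upper bound, take the common value $h=(\log a_N)/(2a_N)$. Let $a\le a'$ and $1\le a\le a_N$. One colour separates components of sizes $a$ and $a'$ with probability at least $\e^{-ah}(1-\e^{-ah})$. This is smallest at an endpoint of $[1,a_N]$, so it is at least $h/2$ for large~$N$. By Lemma~\ref{l:sizes} and a union bound over $I_2$, $\lceil4h^{-1}\log n_I\rceil$ colours suffice. This number has the stated size.

For the lower bound, let $a_1=ca_N$ with a small $c$ if $\mu\ne p_c$. If $\mu=p_c$, let $a_1=s(\lceil N^{1-\delta}\rceil)\ge N^{-2\delta}s(N)$ for an arbitrarily small $\delta>0$, on which the constants may now depend. By~\eqref{e:need}, both $F(a_0)$ and $F(a_1)$ are at least $c\log n_I$. On the other hand, $F(a)\le Cn_c\min\{ah,\e^{-ah/2}\}$. With $u=n_c/\log n_I$, we get $uh\ge c$ and $a_1h\le2\log(Cu)$. Hence $u\log(Cu)\ge ca_1$, and so $u\ge ca_1/\log a_1$.
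\end{proof}

\section{Adjacent components of prescribed size}\label{s:pairs}

In this section, percolation takes place on all of~$L$.

\subsection{Away from the critical point}

\begin{proof}[Proposition~\ref{p:pairs} for $\mu\neq p_c$]
Place two $m\times m$ squares of vertices side by side, with one column between them. Let $y$ be a vertex of that column adjacent to both. Require the perimeters of the squares to be open, as well as one edge from $y$ to the second square. Require all other edges at $y$, and all other edges leaving the squares, to be closed. This has probability at least $\e^{-Cm}$. Take $b=2m+3$.

For $\mu<p_c$, let $m=\lceil\sqrt a\,\rceil$, and require also that all edges inside the squares are open. The two components have sizes $m^2$ and $m^2+1$, and the probability is at least $\e^{-Ca}$.

For $\mu>p_c$, let $\vartheta>0$ be the probability that a given vertex lies in an infinite component. Let $V$ be the number of vertices of a square that are joined within it to its perimeter. This variable does not depend on the prescribed edges. We have $\E V/m^2\to\vartheta$. Also, $V$ is at least the number of vertices of the square in infinite components, whose proportion tends to $\vartheta$ in mean by the ergodic theorem. So $V/m^2\to\vartheta$ in probability. With $m=\lceil((1+\eps/2)a/\vartheta)^{1/2}\rceil$, the components of the two perimeters form an $a$-pair with conditional probability tending to~$1$.
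\end{proof}

\subsection{At the critical point}

Let $\mu=p_c$. Van den Berg and Conijn~\cite{vdBC} obtain one component of prescribed size by joining open circuits and adjusting the independent contributions of their interiors. We follow this plan, and we also make the component touch a given set with a leaf. Two preparatory lemmas come first. Estimates like the first appear in~\cite{BCKS2}, and the second is a variant of \cite[Lemma~5]{vdBC}.

\begin{lem}\label{l:mass}
Let $V$ be the number of vertices of $\Lambda_w$ that are joined to the boundary of $\Lambda_{3w}$. For every $M>0$ there is an $\eta>0$ such that $\P(V\ge Ms(w))\ge\eta$ for all large~$w$.
\end{lem}

\begin{proof}
Let $r=\lfloor w/k\rfloor$ for a fixed large~$k$. Let $\mathcal E$ be the event that all strips $[-3w,3w]\times[jr,(j+1)r]$ and $[jr,(j+1)r]\times[-3w,3w]$, $j\in\mathbb Z$, that lie in $[-3w,3w]^2$ have lengthwise open crossings. By RSW and FKG, $\P(\mathcal E)$ is bounded below in terms of~$k$. On $\mathcal E$, a $2r$-arm from a vertex of $\Lambda_w$ meets one of these crossings. By FKG and Theorem~\ref{th:crit}(ii),
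\[
\E[V\mid\mathcal E]\ge w^2\pi(2r)\ge2Ms(w)
\]
if $k$ is large enough. By Theorem~\ref{th:crit}(iii), $\E[V^2\mid\mathcal E]\le Cs(w)^2/\P(\mathcal E)$. The Paley--Zygmund inequality gives the claim.
\end{proof}

\begin{lem}\label{l:sum}
Let $K\ge2/(\eps\eta)$ be even, let $t\ge0$, and let $V_1,\dots,V_K$ be independent and nonnegative. Suppose that $S=t+\sum_jV_j$ has $\E S\le a/2$, and that $\P(V_j\ge2a/K)\ge\eta$ for all~$j$. Then
\[
\P(a\le S\le(1+\eps)a)\ge(\eta/2)^{K/2}/K .
\]
\end{lem}

\begin{proof}
At least half of the $V_j$ have mean at most $a/K$, say those with $j\le K/2$. For them, Markov's inequality gives $\P(2a/K\le V_j\le\eps a)\ge\eta/2$. Let $V_j'$ be independent copies conditioned on these events. Let $S_k$ be $S$ with $V_1,\dots,V_k$ replaced by $V_1',\dots,V_k'$. Then $\P(S_0<a)\ge1/2$, $S_{K/2}\ge a$ and $S_k-S_{k-1}\le\eps a$. So for some $k\in\{1,\dots,K/2\}$, the sum $S_k$ lies in $[a,(1+\eps)a]$ with probability at least $1/K$. Its law is that of $S$ conditioned on an event of probability at least $(\eta/2)^k$.
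\end{proof}

\begin{lem}\label{l:one}
There are $K$ and $c>0$ such that for every large $a$ there is an integer $w\le R(a)$ with $s(w)\le a$ and the following property. Let $A$ be either empty, or a finite connected set in the closed left half-plane with $0\in A\not\subset\Lambda_{3w}$. With probability at least $c$, percolation on $L\setminus A$ has a component $B\subset\Lambda_{20Kw}$ such that
\begin{itemize}
\item $a\le|B|\le(1+\eps)a$, and the diameter of $B$ exceeds $6w$;
\item if $A\ne\emptyset$, then a leaf of $B$ is adjacent to~$A$.
\end{itemize}
\end{lem}

\begin{proof}
We sample a configuration $\omega$ on all of $L$ and delete $A$ later.

\emph{A chain of circuits.} Let $K\ge2$, and let $w$ be large. For $0\le j\le K$, let $\gamma_j$ be the outermost open circuit around $(10wj,0)$ in the annulus $(10wj,0)+(\Lambda_{3w}\setminus\Lambda_{2w})$, if there is one. For $0\le j<K$, let $O_j$ be the event that $\gamma_j$ and $\gamma_{j+1}$ exist and are joined by an open path in
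\[
Q_j:=[10wj-3w,\,10wj+13w]\times[-3w,3w].
\]
This is equivalent to some two such circuits being so joined. Hence $O_j$ is increasing, and its probability is bounded below by RSW and FKG. Put $O=\bigcap_jO_j$. Let $\mathcal D$ be the event that an open dual circuit in $W:=[-5w,10wK+5w]\times[-5w,5w]$ surrounds all the~$Q_j$. The events $O$ and $\mathcal D$ are independent, and $\P(O\cap\mathcal D)$ is bounded below in terms of~$K$.

On $O\cap\mathcal D$, the circuits lie in one component $B^*\subset W$, and all its vertices have $w$-arms. Let $\mathcal A_i$ be the event that $i$ has a $w$-arm. The box $i+\Lambda_w$ meets at most two of the~$Q_j$. Let $O'$ be the intersection of the events $O_j$ for the other indices. By FKG, independence, and FKG again,
\[
\P(\mathcal A_i\cap O\cap\mathcal D)\le\P(\mathcal A_i\cap O)\P(\mathcal D)\le\pi(w)\P(O')\P(\mathcal D)\le C\pi(w)\P(O\cap\mathcal D).
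\]
Summing over $i\in W$ gives
\begin{equation}\label{e:chain}
\E\big[|B^*|\ \big|\ O\cap\mathcal D\big]\le C_1Ks(w),
\end{equation}
where $C_1\ge1$ does not depend on~$K$.

\emph{Choice of constants.} Take $\eta$ from Lemma~\ref{l:mass} with $M=40C_1$. Fix an even $K\ge2/(\eps\eta)$, and put $w=R(a/(20C_1K))$. By~\eqref{e:R},
\[
C_1Ks(w)\le a/5\qquad\text{and}\qquad Ms(w)\ge2a/K .
\]

\emph{Conditioning.} Let $\mathcal F$ be generated by $\gamma_1,\dots,\gamma_K$ and the states of all edges that are not strictly inside these circuits. Since the circuits are outermost, the edges inside them remain independent with parameter $p_c$ given~$\mathcal F$. An open path that passes through the interior of a circuit can be rerouted along the circuit, so $O\cap\mathcal D\in\mathcal F$.

Let $V_j$ count the vertices strictly inside $\gamma_j$ that are joined to it. Given $\mathcal F$, the variables $V_1,\dots,V_K$ are independent, and each stochastically dominates the variable $V$ of Lemma~\ref{l:mass}. Thus $\P(V_j\ge2a/K\mid\mathcal F)\ge\eta$ on~$O$. By~\eqref{e:chain} and Markov's inequality, the event
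\[
\mathcal H:=O\cap\mathcal D\cap\big\{\E[\,|B^*|\mid\mathcal F]\le2a/5\big\}\in\mathcal F
\]
has probability at least $\P(O\cap\mathcal D)/2$.

\emph{The leaf.} For $\omega\in\mathcal H$ we define a configuration $\omega'$. If $A$ is empty, let $\omega'=\omega$. Otherwise, $\gamma_0$ meets $A$ by planarity, so an open path leads from $\gamma_1$ to~$A$. Let $\Delta A$ be the exterior vertex boundary of~$A$. The set $A\cup\Delta A$ is disjoint from $Q_1,\dots,Q_{K-1}$. Hence there are adjacent vertices $z$ and $y\in\Delta A$ such that $z$ is joined to $\gamma_1$ by an open path avoiding $A\cup\Delta A$. Take the first such pair in a fixed order. By rerouting, this choice is $\mathcal F$-measurable. Obtain $\omega'$ by opening the edge $zy$ and closing all other edges at~$y$.

Let $B$ be the component of $\gamma_1$ in the restriction of $\omega'$ to $L\setminus A$. It contains $\gamma_1,\dots,\gamma_K$, so its diameter exceeds~$6w$. If $A\neq\emptyset$, it contains the leaf~$y$. Apart from possibly $y$, it is contained in $B^*$, and so $B\subset\Lambda_{20Kw}$. Furthermore, $|B|=t+\sum_jV_j$ with an $\mathcal F$-measurable $t\ge0$, and $\E[\,|B|\mid\mathcal F]\le2a/5+1\le a/2$. By Lemma~\ref{l:sum}, the set of $\omega\in\mathcal H$ with $a\le|B|\le(1+\eps)a$ has probability bounded below, uniformly in $a$ and~$A$.

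Finally, the pair $(z,y)$ is determined by edges that do not meet $A\cup\Delta A$, so it can be read off from~$\omega'$. The map $\omega\mapsto\omega'$ thus changes at most six edges and is at most $2^6$-to-one. The image of the above set therefore also has probability bounded below.
\end{proof}

\begin{proof}[Proposition~\ref{p:pairs} for $\mu=p_c$]
Let $\mathcal S$ be the family of connected subsets of $\Lambda_{20Kw}$ with size in $[a,(1+\eps)a]$ and diameter above~$6w$. Lemma~\ref{l:one}, applied to the empty set, gives $\sum_{A\in\mathcal S}\P(A\text{ is a component})\ge c$. The event that $A$ is a component is independent of the edges of $L\setminus A$. So we can apply the lemma again, after translating a rightmost vertex of $A$ to the origin.

Let $Z$ be the number of components $A\in\mathcal S$ that form an $a$-pair with some $B\subset\Lambda_{40Kw}$. We have shown that $\E Z\ge c^2$. Moreover, $aZ$ is at most the number of vertices of $\Lambda_{20Kw}$ with a $w$-arm. Theorem~\ref{th:crit}(iii) and $s(w)\le a$ give $\E Z^2\le C$. Hence $\P(Z\ge1)\ge(\E Z)^2/\E Z^2$ is bounded below. Take $b=80Kw+3\le CR(a)$.
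\end{proof}

This completes the proofs of Theorems \ref{th:main} and~\ref{th:local} and of Proposition~\ref{p:equal}.

\section{Information about the contamination rate}\label{s:fisher}

Let $\mu<p_c$. For a connected set $A\subset I$, let $d(A)$ be the number of edges of $I$ with exactly one end in $A$, and put
\[
q_A:=(1-\mu)^{d(A)/2}\,\P(A\text{ is connected by open edges within }A),\qquad \sigma(A):=\frac{\partial}{\partial\mu}\log q_A .
\]
The probability of a partition is the product of $q_A$ over its members. So the score of $\Pi$ is $\Sigma:=\sum_{A\in\Pi}\sigma(A)$. For a nonempty event $\mathcal E$ determined by $m$ edges,
\begin{equation}\label{e:score}
\frac{\partial}{\partial\mu}\log\P(\mathcal E)=\frac{\E[\text{number of these edges that are open}\mid\mathcal E]-m\mu}{\mu(1-\mu)}.
\end{equation}
In particular, $|\sigma(A)|\le C|A|$. The law of $Y$ given $\Pi$ does not involve~$\mu$. The score of $Y$ is therefore $\E[\Sigma\mid Y]$, and
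\begin{equation}\label{e:loss}
\cJ_\Pi-\cJ_Y=\E\,\mathrm{Var}(\Sigma\mid Y).
\end{equation}

\begin{proof}[Theorem~\ref{th:fisher}, lower bound on the loss]
Let $a_0\le a\le N/2$, and choose an even $k\in[a,(1+\eps)a]$. Then $k\ge4$, and $I$ contains at least $n_I/(8k)$ disjoint blocks of two rows and $k$ columns. Consider two ways in which a block can consist of two components of size $k$: its two rows, or its left and right halves. Their probabilities $p_1$ and $p_2$ are at least $\e^{-Ca}$.

In the first case, the block has exactly $2k-2$ open edges. In the second, it has at least $2k-2$, and at least $2k-1$ if a given $4$-cycle in the left half is open. By FKG, this cycle is open with conditional probability at least~$\mu^4$. By~\eqref{e:score}, the contributions of the two splittings to $\Sigma$ differ by at least~$\mu^3$.

Call a block \emph{hidden} if it is split in one of these two ways and both parts have the same colour vector. This has probability $(p_1+p_2)g(k,k)$, and $g(k,k)\ge\e^{-F(a)}$. Reveal $Y$, the set of hidden blocks, and all components outside them. All parts have size $k$, so the colours favour neither splitting. The hidden blocks are thus split independently, with odds $p_1:p_2$. Extra conditioning can only decrease~\eqref{e:loss}, so
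\[
\cJ_\Pi-\cJ_Y\ge\sum_{\text{blocks}}\mu^6\frac{p_1p_2}{p_1+p_2}\,g(k,k)\ge n_I\e^{-Ca-F(a)},
\]
where we may take $C\ge1$. If $\cJ_\Pi-\cJ_Y\le n_I\e^{-T}$ and $N\ge2T$, then $F(a)\ge T-Ca$ for all $a\ge a_0$. By~\eqref{e:budget}, $\kappa_\eps n_c\ge T\log T-\mathcal O(T)$, as required.
\end{proof}

\begin{proof}[Theorem~\ref{th:fisher}, upper bound on the loss]
Use the design in~\eqref{e:flat} with $a^*=CT$. By Theorem~\ref{th:exp}, we can choose $C$ so that
\begin{equation}\label{e:tail}
\E\big[|\cC(i)|^2;\ |\cC(i)|>a^*\big]\le\e^{-T}
\end{equation}
for percolation on any subset of~$I$.

The joint law of $(\Pi,Y)$ is a product over components. Given $Y$, the restrictions of $\Pi$ to different patches are therefore independent. The contribution of a patch $G$ to $\Sigma$ equals $\sigma(G)$ if $G\in\Pi$, and otherwise differs from it by at most $C|G|$. Hence
\begin{equation}\label{e:patch}
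\cJ_\Pi-\cJ_Y\le C\,\E\sum_{\text{patches }G\notin\Pi}|G|^2 .
\end{equation}

Write $G(i)$ for the patch of~$i$. Let $\nu<\infty$ be the maximum of $\E[\,|G(i)|;\,Y_i=v]$ over the models on all subsets of $I$, all vertices $i$ and all colour vectors~$v$. Given that $A$ is a component with colour vector $v$, the model on the other vertices is unconditioned. Since $A$ has at most $6|A|$ neighbours, its patch then has expected size at most $(1+6\nu)|A|$. A component of size $a\le a^*$ has colour vector $v$ with probability at most $g(a,a)^{1/2}\le\e^{-T/2}$. With~\eqref{e:tail}, this gives
\[
\nu\le(1+6\nu)\big(a^*\e^{-T/2}+\e^{-T}\big).
\]
So $\nu\le1$ for large~$T$. In the same way, given adjacent components $A$ and $B$ with a common colour vector, their patch has expected size at most $7(|A|+|B|)$.

Every component in a patch $G\notin\Pi$ belongs to such a pair. So $|G|^2$ is at most the sum of $(|A|+|B|)|G|$ over the pairs in~$G$. By \eqref{e:flat} and~\eqref{e:tail}, the expectation in~\eqref{e:patch} is at most
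\[
7\sum_{(i,j)\in I_2}\E\Big[\big(|\cC(i)|+|\cC(j)|\big)^2\,g\big(|\cC(i)|,|\cC(j)|\big)\Big]\le Cn_IT^2\e^{-T}.
\]
By~\eqref{e:flat}, $n_c$ colours allow $T=(\kappa-\eps+o(1))\,n_c/\log n_c$. This proves Theorem~\ref{th:fisher}.
\end{proof}

\section{Discussion and open problems}\label{s:disc}

For the certification of a chip, \cite{BM} proposes estimating the number of wells that are connected to some other well. Locating all these wells is cheaper than recovering~$\Pi$. If every $\lambda^\ell=1/2$, an isolated vertex has the colour vector of a given neighbour with probability $2^{-n_c}$. So the one-vertex patches are exactly the isolated vertices with high probability once $n_c-\log_2n_I\to\infty$, for any~$\mu$. The extra factor in Theorem~\ref{th:main} is the cost of learning which wells exchanged material with which. Our results are asymptotic in $n_c$. They give no numerical guarantee for the three colours used in~\cite{BM}, and they neither use nor settle the identifiability assumption made there.

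We know of no earlier bound on the number of colours needed in this model. The closest statistical work besides~\cite{BM} is that of Bejan, Gibson and Zachary~\cite{BGZ}. They infer the edge probability from the vertex set or the size of a single component, and their design variable is the lattice. In the divide and colour model of H\"aggstr\"om~\cite{Haggstrom}, the colour of a component is independent of its size, so the competition between sizes in~\eqref{e:budget} does not arise. Black, Lee, Mazumdar and Saha~\cite{BLMS} recover an arbitrary partition from non-adaptive queries. Their query sets are chosen freely, and each query returns the number of parts that the set meets.

Two general ideas that we use are old. Geometric dilution series, as a way to obtain information at all scales, were analysed by Fisher~\cite{Fisher}. Averaging over scales to find one that a scheme serves poorly is familiar from the lower bound for radio broadcast of Alon, Bar-Noy, Linial and Peleg~\cite{ABLP}.

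Several questions remain. At $p_c$, Theorem~\ref{th:local} gives only the order $\sqrt{n_c}$. We expect the constant to involve the four-arm exponent, because our lower bound uses a single contact between two large components where there are typically many. We have not proved an analogue of Theorem~\ref{th:fisher} for $\mu\ge p_c$. It would also be interesting to follow the threshold as $\mu\to p_c$ with $N$, and to treat the directed and the correlated edge models proposed in~\cite{BM}.

\end{document}
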